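\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Learning the correct answer without labels:\\ when truthful rewards suffice and when they must fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peer-prediction mechanisms such as the Bayesian Truth Serum (BTS) have been proposed as label-free rewards for fine-tuning language models. Their guarantee is \emph{truthfulness}: a response does best by reporting what it believes. This paper asks whether training on such a reward ends at the \emph{correct} answer. We work in the Bayesian model behind BTS, with a softmax policy that reweights its own reasoning traces, and find that the outcome depends on the number of answers. With two answers and one state of the world for each, every truthful reward drives accuracy to one, even when almost all initial samples are wrong. With three or more answers, every truthful reward computed in a finite group fails in some model that identifies the correct answer. With three answers it fails even if the evidence favors the correct answer by an arbitrarily large factor, and with four it fails even if the plurality is always right. Truthfulness is the obstacle: we give a reward on four samples under which sampled Group Relative Policy Optimization (GRPO) converges to the correct answer with high probability, for any number of answers and, after a warm-up, at any sycophancy rate below one. The smallest group that allows this is three for up to three answers and four otherwise.
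\end{abstract}

\section{Introduction}

A large language model (LLM) can be fine-tuned without labels by scoring its responses against one another. The usual reward is agreement with the majority \citep{zuo2025}, and it entrenches the model's error on a question where the majority is wrong. Sycophancy produces such questions, since a user who asserts a wrong answer can pull most samples toward it.

\citet{mytsyk2026} propose a different reward. They ask each response for an answer and for a prediction of the other answers, score the group with the Bayesian Truth Serum (BTS) of \citet{prelec2004}, and pass the scores to Group Relative Policy Optimization (GRPO) \citep{shao2024}. They prove that honesty pays more than sycophancy in large groups, on average over questions. They also point out that this neither locates the limit of training nor concerns correctness, and they report their accuracy gains as empirical.

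The main idea of this paper is that reinforcement learning (RL) uses a mechanism differently from a survey. A respondent receives a private signal and chooses a report. For an LLM the signal is the conclusion of a sampled reasoning trace, and RL changes how often each trace is sampled. Truthfulness compares two reports given one signal, averaged over the states of the world. Training compares two signals in the one state that holds. We determine how the first comparison constrains the second. It forces success with two answers, and it rules out a general guarantee of success with more.

We make an important assumption throughout: the initial policy is a Bayesian population, and training changes the probabilities of its traces while each trace keeps its prediction. Section~\ref{sec:assumptions} states this precisely.

\subsection{Related Work}

\paragraph{Label-free fine-tuning.}
\citet{huang2024} describe self-improvement as a sharpening of what the model already prefers. \citet{hwang2026} compute the probability with which majority-vote training locks into each of the leading answers. \citet{arslan2026} shows that no label-free method corrects every systematic error, so some assumption must link the model to the truth. Peer-prediction rewards have been used for training by \citet{qiu2026} and \citet{mytsyk2026}, with guarantees about incentives. \citet{gao2026} show that centering a group-dependent reward changes the game being played, which is why we state our results for the number that finally multiplies the gradient.

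\paragraph{Truthful mechanisms and their dynamics.}
BTS needs a large population, and a line of work obtains truthfulness in small groups without knowing the prior \citep{witkowski2012,radanovic2013,kong2016}. \citet{shnayder2016} compare mechanisms under replicator dynamics, and \citet{feng2022} prove that learning agents reach truthful reporting, up to relabeling, in a binary multi-task mechanism. There the signal distribution is fixed and the agents learn what to report. Here the signal distribution is the object being learned.

\paragraph{Recovering the truth from predictions.}
\citet{prelec2017} show that answers and predictions can identify the correct answer when the majority is wrong. Our identification condition is theirs, extended to several states per answer, and so is the idea of estimating prior odds by a ratio of two predictions. \citet{chen2021} recover the state from richer reports. Both works aggregate one large sample from a fixed population. \citet{cvitanic2020} prove that truthful mechanisms satisfying a locality condition rank respondents by their posterior on the true state. That is the closest antecedent of Theorem~\ref{thm:binary}, which needs no locality and controls the ranking along the whole training path. The reward of Theorem~\ref{thm:vote} combines the prediction-normalized vote of \citet{prelec2017} with the three-sample majority rule studied by \citet{becchetti2017}. We know of no earlier counterpart to Theorems~\ref{thm:three}, \ref{thm:four} and~\ref{thm:size}.

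\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{With two answers, truthfulness implies correctness.}
If there is one state per answer, every truthful reward converges to the correct answer on every question. Rewards that remain truthful among sycophantic peers, BTS included, also drive the sycophancy rate to zero when the user is wrong (Theorem~\ref{thm:binary}).

\item \textbf{With more answers, the two are incompatible.}
For every $m\ge3$ and every finite group size, no truthful reward converges to the correct answer in all models that identify it (Theorems~\ref{thm:three} and~\ref{thm:four}). No continuity, boundedness or functional form is assumed of the reward.

\item \textbf{A reward that learns the correct answer.}
A reward on four samples succeeds for every $m$. The guarantee covers the sampled algorithm with standardized advantages, tolerates inexact predictions, and has an explicit rate (Theorem~\ref{thm:vote} and Corollary~\ref{cor:syc}).

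\item \textbf{The minimal group size.}
GRPO can learn the correct answer if and only if $G\ge3$ when $m\le3$, and if and only if $G\ge4$ when $m\ge4$ (Theorem~\ref{thm:size}).
\end{enumerate}

\section{Training an LLM on Its Own Reports}

Section~\ref{sec:model} sets out the Bayesian model and Section~\ref{sec:assumptions} our assumptions about LLMs. Section~\ref{sec:rl} defines the update and the two properties we compare. Section~\ref{sec:results} states the theorems.

\subsection{The Bayesian Model}
\label{sec:model}

We write $e_k$ for the $k$-th vertex of the simplex $\Delta^{m-1}$ and $\one$ for the all-ones vector.

\begin{definition}[Bayesian model]
A \emph{Bayesian model} is a finitely supported prior $p$ on the interior of $\Delta^{m-1}$. Its atoms $w$ are called \emph{worlds}. Given $w$, the private signals $S_1,S_2,\dots$ are independent with law $w$. We put
\[
M=\E_p[ww^{\top}],\qquad \pi=M\one,\qquad y^s_k=\Pr(S_2=k\mid S_1=s)=M_{sk}/\pi_s ,
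\]
and require the predictions $y^1,\dots,y^m$ to be distinct, as they are whenever $M$ is nonsingular.
\end{definition}

A \emph{report} is a pair $(x,y)$ of an answer and a prediction. The truthful report of signal $s$ is $(s,y^s)$, and it depends on the prior only through $M$. The \emph{surprise} of answer $k$ under a distribution $\mu$ is
\[
z_k(\mu)=\mu_k/\pi_k .
\]
By Bayes' rule, $z_k(w)=p(w\mid S=k)/p(w)$ in every world $w$.

\subsection{Modeling Assumptions about LLMs}
\label{sec:assumptions}

Each question has a world $w$, the law of the conclusions that the initial model reaches on it. The first assumption links worlds to correct answers.

\begin{assumption}[The model identifies the correct answer]
\label{ass:diag}
Each world $w$ has a correct answer $c(w)$, and for some $L>1$,
\[
z_{c(w)}(w)\ \ge\ L\,z_k(w)\qquad\text{for every world $w$ and every }k\ne c(w).
\]
We call such a model \emph{diagnostic}, with \emph{margin} $L$.
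\end{assumption}

In words, the traces that reach the correct answer put the most posterior weight on the actual world. This holds, for example, if there is one world per answer and every signal is more likely right than wrong. It does not make the majority right. Take two equally likely worlds in which answer~1 has frequency $0.2$ when it is correct and $0.02$ when it is not. The model is diagnostic, yet in the first world four samples in five are wrong.

\begin{assumption}[Training reweights traces]
\label{ass:policy}
On each question the policy draws a signal from $\mu=\mathrm{softmax}(\theta)$, with $\mu=w$ initially. A response with signal $s$ reports $(s,y^s)$. Training changes $\theta$ and leaves the vectors $y^s$ as they are.
\end{assumption}

Two of our statements add sycophancy, which we model as \citet{mytsyk2026} do. Response $i$ draws an independent bit $B_i$ with mean $\lambda=1/(1+e^{-\phi})$, and if $B_i=1$ it answers the user's view $v$ in place of its signal. The logit $\phi$ is trained along with $\theta$. Unless we say otherwise, $\lambda=0$.

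\subsection{RL with Group Scores}
\label{sec:rl}

A \emph{score} with group size $G$ maps $G$ reports to numbers $A_1,\dots,A_G$. It may be random, with finite means, and it sees nothing except the reports. One training step samples $G$ responses and sets
\begin{equation}
\label{eq:update}
\theta\leftarrow\theta+\frac\eta G\sum_{i=1}^G A_i\,(e_{S_i}-\mu),
\qquad
\phi\leftarrow\phi+\frac\eta G\sum_{i=1}^G A_i\,(B_i-\lambda).
\end{equation}
For the plain policy gradient, $A_i$ is the reward $r_i$. For GRPO with one on-policy step per group and no KL penalty, $A_i$ is $r_i$ minus the group mean, divided by the group standard deviation, and it is zero if all rewards agree.

Let $g_s(\mu)$ be the expected score of a response with signal $s$, placed at a uniformly random position among $G-1$ peers drawn from $\mu$. It is a polynomial in $\mu$ of degree at most $G-1$, and it depends on the model only through $M$. The mean of \eqref{eq:update} gives the \emph{training flow}
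\begin{equation}
\label{eq:flow}
\dot\theta_s=F_s(\mu):=\mu_s\Big(g_s(\mu)-\sum_k\mu_kg_k(\mu)\Big).
\end{equation}

\begin{definition}[Truthful and self-correcting scores]
\label{def:props}
A score is \emph{truthful} if, in every Bayesian model,
\begin{equation}
\label{eq:ic}
\E_p\big[w_s\,\big(g_s(w)-g_t(w)\big)\big]>0\qquad\text{for all }s\ne t .
\end{equation}
It \emph{succeeds} in a world $w$ if the training flow started at $w$ converges to $e_{c(w)}$, and it \emph{fails} there otherwise. It is \emph{self-correcting} if it succeeds in every world of every diagnostic model.
\end{definition}

Inequality \eqref{eq:ic} says that a response with signal $s$ loses by submitting the report of signal $t$. It holds for every prior-free mechanism in which truthful reporting is a strict Bayes--Nash equilibrium. Truthful scores exist for all $m$ and $G\ge2$; the logarithmic score of a prediction against a peer's answer is one.

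\subsection{Main Results on Learning the Correct Answer}
\label{sec:results}

Proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:notes} discusses the scope of the statements.

\subsubsection{With two answers, every truthful score succeeds}

Label the answers $0$ and $1$. For the statement on sycophancy we need truthfulness among sycophantic peers. Write $\hat y^s=\lambda e_v+(1-\lambda)y^s$ for the prediction calibrated to such peers.

\begin{definition}[Sycophancy-proof score]
\label{def:sp}
A score for two answers is \emph{sycophancy-proof} if it has two properties. First, against any distribution of peer reports, the expected score of $(x,y)$ has the form $J(x)+H(y)$. Second, take any $v$, any $\lambda\in[0,1)$ and any two-point prior on $\Delta^1$ under which both answers occur with positive probability in both worlds. If the peers are sycophantic at rate $\lambda$ and predict $\hat y^{S_j}$, then for $s=0,1$,
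\[
\E[J(s)-J(1-s)\mid S=s]>0,\qquad \E[H(\hat y^s)-H(\hat y^{1-s})\mid S=s]\ge0 .
\]
\end{definition}

Large-group BTS and Robust BTS are both sycophancy-proof (Appendix~\ref{app:notes}).

\begin{theorem}[Truthfulness implies correctness]
\label{thm:binary}
Let $m=2$, and consider either world of a diagnostic model with one world per answer.
\begin{enumerate}
\item[(i)] Under the training flow of any truthful score, the probability of the correct answer increases strictly and tends to $1$.
\item[(ii)] Let the user's view be wrong. Let the initial sycophancy rate be any $\lambda_0\in(0,1)$, and let the predictions be the $\hat y^s$ calibrated to $\lambda_0$. Under the training flow of any sycophancy-proof score, the probability of the correct answer increases strictly to $1$ and $\lambda$ decreases strictly to $0$.
\end{enumerate}
Both statements hold at every finite $G$. They also hold for large-group limits whose expected scores are smooth in the policy wherever both answers have positive probability.
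\end{theorem}

The reason is that every policy along the training path is itself a world of another Bayesian model with the same predictions. A score that does not know the prior must be truthful in that model too, and this fixes the sign of the gradient.

The theorem bears on two questions left open by \citet{mytsyk2026}. They conjecture that a premium for surprising answers drives their results. With two answers that premium is a consequence of truthfulness: every truthful score favors the traces whose answer is more common than any response predicted. They also observe that the prediction score helps even when used alone. That score satisfies \eqref{eq:ic}, so by statement~(i) it selects the correct traces without reading the answer of the response it pays.

\subsubsection{With three or more answers, every truthful score fails}

\begin{theorem}[Failure at any margin]
\label{thm:three}
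Let $m=3$. For every finite $G$, every truthful score and every $L>1$, there is a diagnostic model with margin $L$ in one of whose worlds the score fails.
\end{theorem}

At margin $L$, each signal is wrong with posterior probability at most $2/L$. The failure therefore cannot be blamed on weak evidence. It occurs on a question whose correct answer is rarely sampled, which is where one hopes to improve on majority voting. The next result shows that truthful scores also fail on questions where the plurality is already right.

\begin{theorem}[Failure where the plurality is right]
\label{thm:four}
Let $m\ge4$. For every finite $G$ and every truthful score, the score fails in some world of a diagnostic model with the following properties. There is one world per answer, each world has probability at least $1/(2m)$, and in each world the correct answer is the most frequent one.
\end{theorem}

Both proofs use the same tension. A finite group makes the expected scores polynomial, and \eqref{eq:ic} must hold for all priors with a given $M$. When two answers are rare, or nearly interchangeable, this forces the difference of their scores to be affine in the limit. An affine difference that satisfies \eqref{eq:ic} puts the boundary between the two basins of attraction in the wrong place.

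For $m=2$ there is a score with both properties (Appendix~\ref{app:notes}). Hence \emph{a finite group admits a score that is both truthful and self-correcting if and only if $m=2$.}

\subsubsection{Four samples suffice without truthfulness}

\begin{definition}[Surprise vote]
\label{def:vote}
Let $G=4$. Responses $1,2,3$ are voters and response $4$ is a reference. Writing $y_i(k)$ for the probability that response $i$ assigns to answer $k$, put
\[
q_i=y_i(x_4)\,\frac{\min_k y_4(k)}{y_4(x_i)}\in(0,1],\qquad i=1,2,3 .
\]
If the voters' answers split two to one, then with probability $q_1q_2q_3$ the two who agree receive reward $1$, the third receives $-2$ and the reference receives $0$. In all other cases every reward is $0$.
\end{definition}

Since $y^a_d/y^d_a=\pi_d/\pi_a$, a voter with answer $a$ has $q_i$ proportional to $1/\pi_a$. The rule is thus a majority vote in which each answer is counted by its surprise.

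\begin{theorem}[Sampled GRPO learns the correct answer]
\label{thm:vote}
For every $m\ge2$, the GRPO score of the surprise vote is self-correcting. Moreover, take any world of a model with margin $L$, let $c$ be its correct answer, and put $\gamma=\min\{1,\log L\}$ and $M_{\min}=\min_{s,k}M_{sk}$. Allow the prediction of a response with signal $s$ to be drawn independently from any fixed law under which each coordinate is within a factor $e^{\pm\gamma/16}$ of $y^s$. If $\eta\le\gamma/66$, then the sampled iterates \eqref{eq:update} converge to $e_c$ with probability at least $1-(m-1)e^{-\gamma^2/(131\eta)}$, and for every $t\ge1$,
\begin{equation}
\label{eq:rate}
\E\big[1-\mu_c(t)\big]\ \le\ (m-1)\,e^{-\gamma^2/(131\eta)}+\frac{49}{\eta\,\gamma\,M_{\min}^4\,t}.
\end{equation}
\end{theorem}

Sycophancy can be removed first, by a second reward on four samples. The \emph{echo test} pays $(1,-1,0,0)$ if $y_1=y_2\ne y_3$ and $x_1\ne x_2=x_3$, and nothing otherwise. An answer shared by two responses with different beliefs must be the user's, so the test needs neither $v$ nor $\lambda$.

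\begin{corollary}[Any sycophancy rate]
\label{cor:syc}
In the setting of Theorem~\ref{thm:vote}, let the responses be sycophantic toward any view $v$ at any rate $\lambda\in(0,1)$, and let their predictions be exactly $y^{S_i}$. Run GRPO for $T_0$ steps on the echo test and then for $t$ steps on the surprise vote. The probability that the final policy answers incorrectly is at most the right-hand side of \eqref{eq:rate} plus $Ct/T_0$, where $C$ depends only on $w$, $\lambda$ and $\eta$.
\end{corollary}

\subsubsection{Smaller groups work only for up to three answers}

\begin{theorem}[Minimal group size]
\label{thm:size}
A reward whose GRPO score is self-correcting exists if and only if $G\ge3$ when $m\in\{2,3\}$, and if and only if $G\ge4$ when $m\ge4$. The lower bounds hold for every score with $\sum_iA_i=0$.
\end{theorem}

\section{Conclusion}

We asked whether a truthful label-free reward teaches a model the correct answer. With two answers and one world for each, it always does. With more answers, no truthful score in a finite group does so in every diagnostic model, while a four-sample score that gives up truthfulness does. Results on true/false benchmarks therefore need not carry over to multiple choice. A reward meant for training should be judged by the basins of attraction it creates, since its equilibrium property can conflict with them.

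\paragraph{Limitations.}
Each question has its own logits, and predictions stay attached to traces. We do not show that an LLM satisfies Assumptions~\ref{ass:diag} and~\ref{ass:policy}, and we report no experiments. Theorem~\ref{thm:vote} and Corollary~\ref{cor:syc} cover the sampled algorithm, whereas the other results concern the training flow. The negative results are worst-case statements. In Theorem~\ref{thm:three} the failing world may have small prior probability, and in Theorem~\ref{thm:four} the margin may be close to one.

\paragraph{Directions.}
We leave open whether a truthful score can succeed in all diagnostic models with three answers and exactly one world for each. It also remains to treat shared parameters, and to measure how often the surprise ranking of an LLM's answers is right.

\appendix

\section{Notes on the Scores}
\label{app:notes}

\paragraph{Which quantity is truthful.}
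Definition~\ref{def:props} applies to the $A_i$ of \eqref{eq:update}. It covers a truthful reward used directly, a zero-sum truthful reward after centering, and any normalized advantage that is itself truthful. Normalization need not preserve truthfulness. Scores also have no memory. A trainer that stores a large initial sample for each question could instead compute a fixed pseudo-label by the method of \citet{prelec2017}.

\paragraph{A score with both properties for two answers.}
Let $G=2$, let $j$ be the peer of $i$, and put
\[
A_i=-y_j(x_i)\,\mathbb{I}[x_j\ne x_i]-\mathbb{I}[x_j=x_i,\ y_j\ne y_i].
\]
Then $g_1-g_0=M_{01}(z_1-z_0)$, a positive multiple of $\mu_1-\pi_1$. The score is therefore self-correcting, and both expectations in \eqref{eq:ic} are positive multiples of the variance of $w_1$. The second term penalizes every prediction other than $y^{x_i}$, so truthful reporting is even a strict equilibrium.

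\paragraph{BTS and Robust BTS are sycophancy-proof.}
Both add an answer part $J$ to a proper score $H$ of the prediction, so only $J$ needs checking. Take $v=0$ and condition on the signal $s$ of a peer. Write $\E_s$ for expectation under $p(\cdot\mid s)$, and put $f_t=w_t/\E_s[w_t]$, the density of $p(\cdot\mid s,t)$ with respect to $p(\cdot\mid s)$. For large-group BTS, a response with signal $t$ expects $\E_s[f_t\log f_1]$ from answer $1$. From answer $0$ it expects $\E_s[f_t\log f]$, where $f=\kappa f_0+1-\kappa$ for some $\kappa\in(0,1]$. For $t=1$, Gibbs' inequality favors answer $1$, as in \citet{mytsyk2026}. For $t=0$, concavity of the logarithm and the negative covariance of $f_0$ and $f_1$ give
\[
\E_s[f_0\log f]\ \ge\ \kappa\,\E_s[f_0\log f_0]\ \ge\ 0\ \ge\ \log\E_s[f_0f_1]\ \ge\ \E_s[f_0\log f_1].
\]
Both comparisons are strict for $s=1$, which has positive probability given either $t$.

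For Robust BTS, $J(1)-J(0)=4\,\E[\delta_j(x_k-y_j(1))]$, where $j$ and $k$ are two peers and $\delta_j=\min_ay_j(a)$. Given $S_j$, the mean of $x_k$ is $y_j(1)$. Conditioning further on a signal $1$ raises this mean, and conditioning on a signal $0$ lowers it, strictly when $S_j=1$.

\paragraph{Two conventions for predictions under sycophancy.}
In Theorem~\ref{thm:binary}(ii) the predictions anticipate sycophancy, as in the analysis of \citet{mytsyk2026}. In Corollary~\ref{cor:syc} they do not, as when a prompt asks how people would answer. No method handles both. Take $v=0$, $\lambda=3/4$, $w_1=0.3$, and reported predictions $0.1$ and $0.2$ for answer $1$. Under the second convention answer $1$ is correct. Under the first, the underlying predictions are $0.4$ and $0.8$, and answer $0$ is correct. Lemma~\ref{lem:two} and its mirror image supply both models.

\paragraph{Infinite groups.}
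For large-group BTS, $g_s(\mu)$ equals $\log z_s(\mu)$ up to a term free of $s$; compare \citet{cvitanic2020}. Under the natural gradient $\dot\theta_s=g_s$, every gap $\log(z_a/z_b)$ is multiplied by $e^t$, so this truthful score converges to the correct answer. The proof of Theorem~\ref{thm:four} applies unchanged to the natural gradient. For that update, the incompatibility is thus specific to finite groups.

\section{Proofs}
\label{app:proofs}

The proofs follow the order of Section~\ref{sec:results}. All priors are finitely supported. For two answers we identify a distribution with its mass on answer $1$.

\begin{lemma}[Every policy on the path is a world]
\label{lem:two}
Let $0<a_0<a_1<\mu\le1$. There is a prior on two points $\mu^-<\mu$, with $\mu^->0$, under which $\Pr(S_2=1\mid S_1=s)=a_s$ for $s=0,1$. If a function $\Delta$ satisfies $\E[\Delta\mid S=1]\ge0\ge\E[\Delta\mid S=0]$ under this prior, then $\Delta(\mu)\ge0$. The conclusion is strict if the first inequality is.
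\end{lemma}

\begin{proof}
Put $\pi=a_0/(1-a_1+a_0)$ and $\varsigma=\pi(a_1-\pi)=(1-\pi)(\pi-a_0)>0$. Any prior with mean $\pi$ and variance $\varsigma$ has the required predictions. Let $\mu^-=\pi-\varsigma/(\mu-\pi)$, which is positive because $\mu>a_1$. The prior on $\{\mu^-,\mu\}$ with mean $\pi$ has variance $(\mu-\pi)(\pi-\mu^-)=\varsigma$.

Let $b_s$ be the posterior probability of $\mu$ given $S=s$, so that $b_0<b_1<1$. The second claim follows from
\[
(b_1-b_0)\,\Delta(\mu)=(1-b_0)\,\E[\Delta\mid S=1]-(1-b_1)\,\E[\Delta\mid S=0].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
By symmetry let the correct answer be $1$. The actual world $w$ is then the larger of the two. The predictions are strict averages of the two worlds, so $0<y^0<y^1<w$.

\emph{Statement (i).} For $\mu\in(y^1,1)$, apply Lemma~\ref{lem:two} with $a_s=y^s$. The resulting model has the same truthful reports as the original one, and hence the same functions $g_0,g_1$. Truthfulness in that model and the lemma give $g_1(\mu)>g_0(\mu)$. The flow is
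\[
\dot\mu=2\mu^2(1-\mu)^2\big(g_1(\mu)-g_0(\mu)\big).
\]
Its right-hand side is continuous and positive on $[w,1)$, so $\mu$ increases strictly to $1$.

\emph{Statement (ii).} Here $v=0$, and the predictions stay at $\hat y^s=(1-\lambda_0)y^s$. At the policy $(\mu,\lambda)$ the correct answer has probability $(1-\lambda)\mu$. Put $\Delta J=J(1)-J(0)$ and $\Delta H=H(\hat y^1)-H(\hat y^0)$, both evaluated against peers from this policy. The mean of \eqref{eq:update} is
\[
\dot\mu=2\mu^2(1-\mu)^2\big[(1-\lambda)\Delta J+\Delta H\big],\qquad
\dot\lambda=-\lambda^2(1-\lambda)^2\mu\,\Delta J .
\]
Let $\mathcal R=\{(\mu,\lambda)\in[0,1]^2:\hat y^1<(1-\lambda)\mu<1\}$, which contains the initial policy. At a point of $\mathcal R$, apply Lemma~\ref{lem:two} with $a_s=\hat y^s/(1-\lambda)$. In the resulting model the fixed predictions $\hat y^s$ are calibrated to the current rate $\lambda$, and both answers occur in both worlds. Definition~\ref{def:sp} and the lemma give $\Delta J>0$ and $\Delta H\ge0$ throughout $\mathcal R$.

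Hence $\mu$ increases strictly, $\lambda$ decreases strictly, and the policy stays in $\mathcal R$. Let $(\mu^*,\lambda^*)$ be its limit. If $\mu^*<1$, the limit lies in $\mathcal R$ and $\dot\mu$ tends to a positive number, which is impossible. If $\mu^*=1$ and $\lambda^*>0$, the limit again lies in $\mathcal R$ and $\dot\lambda$ tends to a negative number, which is also impossible.
\end{proof}

The negative results need many priors with one moment matrix. The next lemma provides them. It is a variant of the description of interior points of the completely positive cone by \citet{dur2008}.

\begin{lemma}[Priors with given second moments]
\label{lem:moment}
Let $\Omega$ be a relatively open subset of an affine hyperplane in $\mathbb R^m$ that misses the origin. Let $M=\E[\xi\xi^\top]$ for some prior on $\Omega$, suppose that $M$ is nonsingular, and let $\mathcal P$ be the set of priors on $\Omega$ with this moment matrix.
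\begin{enumerate}
\item[(a)] There is a finite $\Lambda\subset\Omega$ such that every symmetric matrix near $M$ is a nonnegative combination of the matrices $\xi\xi^\top$, $\xi\in\Lambda$.
\item[(b)] Every point of $\Omega$ is an atom of some prior in $\mathcal P$.
\item[(c)] If $\E\psi=0$ under every prior in $\mathcal P$, then $\psi$ agrees on $\Omega$ with a polynomial of degree at most two.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $M$ is not interior to the convex cone generated by $\{\xi\xi^\top:\xi\in\Omega\}$. Then some nonzero symmetric $W$ has $\xi^\top W\xi\ge0$ on $\Omega$ and $\operatorname{tr}(WM)=0$. The form vanishes at each atom of the given prior, and by homogeneity that atom is a local minimum of the form in $\mathbb R^m$. So $W\xi=0$ at each atom, whence $WM=0$ and $W=0$, a contradiction. A small simplex around $M$ therefore lies in the cone, and the points used to represent its vertices give (a).

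A linear functional equals $1$ on $\Omega$, so the moment matrix of a measure determines its total mass. For (b), represent $M-\varepsilon\xi\xi^\top$ by (a) and add mass $\varepsilon$ at $\xi$.

For (c), let $\nu_+$ and $\nu_-$ be finitely supported nonnegative measures on $\Omega$ with the same moment matrix $M'$. For small $\varepsilon>0$, represent $M-\varepsilon M'$ by a measure $\nu$. Both $\nu+\varepsilon\nu_+$ and $\nu+\varepsilon\nu_-$ belong to $\mathcal P$, so $\int\psi\,d\nu_+=\int\psi\,d\nu_-$. Thus $\xi\xi^\top\mapsto\psi(\xi)$ extends to a well-defined linear functional on symmetric matrices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Suppose that a truthful score succeeds in every world of every model with margin $L$. Put $\ell=2L$, $T=8\ell^4$ and $K=9\ell^4$.

\emph{The models.} For $N\ge K$, consider four worlds with the following prior and posterior probabilities. In each row, $*$ is the number that makes the row sum to one.
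\begin{center}
\begin{tabular}{lcccc}
\toprule
world & I & II & III & IV\\
\midrule
$p(w)$ & $K^{-3}$ & $1/K$ & $*$ & $1/N$\\
$p(w\mid S=1)$ & $1/2$ & $1/K$ & $1/K$ & $*$\\
$p(w\mid S=2)$ & $1/K$ & $*$ & $1/K$ & $N^{-2}$\\
correct answer & 1 & 2 & 3 & 1\\
\bottomrule
\end{tabular}
\end{center}
With $z_s=p(w\mid S=s)/p(w)$, this defines a prior $\nu_N$ for $(z_1,z_2)$ on the open quadrant, with mean $(1,1)$. Its atoms are not collinear: III and IV have $z_2<1$, while II has $z_2>1$ and a value of $z_1$ between theirs. Write $C^N_{st}=\E[z_sz_t]$. As $N\to\infty$ we have $C^N_{11}\to\infty$, the moments $\E[z_2z_sz_t]$ stay bounded, and $C^N_{12},C^N_{22}$ tend to finite limits with $C_{12}\ge K^2/2$ and $K\le C_{22}\le3K$. In particular
\begin{equation}
\label{eq:C}
C_{22}>T,\qquad C_{12}-T>2\ell\,C_{22}.
\end{equation}

For small $\tau>0$, the map $z\mapsto w=(\tau^2z_1,\ \tau z_2,\ 1-\tau^2z_1-\tau z_2)$ turns $\nu_N$ into a Bayesian model with $\pi_1=\tau^2$, $\pi_2=\tau$ and nonsingular $M$. As $\tau\to0$, the third surprise $z_3$ tends to $1$ in each world. For small $\tau$, the correct answer then leads by a factor above $K/4>L$ in all four worlds.

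Apply Lemma~\ref{lem:moment}(b) to the open set of interior points at which one surprise exceeds $L$ times each of the others. Every such point is a world of a model with margin $L$ and the same $M$, and hence the same flow. So the flow from every such point converges to the vertex of its leading answer.

\emph{What truthfulness forces.} View $g_1-g_2$ and $g_2-g_3$ as polynomials in $(z_1,z_2)$. Their degrees are at most $G-1$, and by \eqref{eq:ic} they are nonzero. Divide each by the norm of its own coefficient vector. Along a sequence $\tau\to0$ they converge to nonzero polynomials $D_N$ and $H_N$.

Any prior on the open quadrant with the first and second moments of $\nu_N$ gives, for small $\tau$, a Bayesian model with the same $M$. Passing to the limit in \eqref{eq:ic}, every such prior satisfies
\begin{equation}
\label{eq:limitic}
\E[z_1D_N]\ge0\ge\E[z_2D_N],\qquad \E[z_2H_N]\ge0\ge\E[H_N].
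\end{equation}

Suppose that $\E\psi\ge0$ under all these priors, and fix $z$ in the open quadrant. Apply Lemma~\ref{lem:moment}(a) to the vectors $(1,z_1,z_2)$. For a small $\varepsilon$ and all $t\ge1$, it gives such a prior with mass $\varepsilon t^{-2}$ at $tz$ and the remaining mass on a fixed finite set. Hence $\psi(tz)\ge-O(t^2)$. The four inequalities in \eqref{eq:limitic} therefore give
\[
|D_N(tz)|=O(t),\qquad -O(t)\le H_N(tz)\le O(t^2)
\]
along every ray of the open quadrant. So $D_N$ is affine, and $H_N$ has degree at most two, with a quadratic part $Q_N$ that is nonnegative on the quadrant.

Now let $N\to\infty$ along a subsequence on which both converge, to nonzero limits
\[
D=az_1+bz_2+d,\qquad H=Q+\alpha z_1+\beta z_2+\chi .
\]
Since $C^N_{11}\to\infty$, the first pair of inequalities in \eqref{eq:limitic} gives
\begin{equation}
\label{eq:D}
a\ge0,\qquad aC_{12}+bC_{22}+d\le0 .
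\end{equation}
For the same reason, $\E[H_N]\le0$ forces the coefficient of $z_1^2$ in $Q$ to vanish. Thus $Q=z_2(q_1z_1+q_2z_2)$ with $q_1,q_2\ge0$, and $Q$ is either zero or positive on the open quadrant. Since $\E[Q_N]\ge0$, we also have $\alpha+\beta+\chi\le0$. If $Q=0$, the boundedness of $\E[z_2z_sz_t]$ gives $\alpha C_{12}+\beta C_{22}+\chi\ge0$. Together with \eqref{eq:C} and $H\ne0$, this shows that
\begin{equation}
\label{eq:H}
Q=0\ \Longrightarrow\ (\alpha,\beta)\ne(0,0)\ \text{ and }\ \alpha\sigma^*+\beta\ge0,\quad\text{where }\sigma^*:=\frac{C_{12}-1}{C_{22}-1}>2\ell .
\end{equation}

\emph{Three facts about the flow.} Use the coordinates $\zeta_s=\mu_s/(\pi_s\mu_3)$ for $s=1,2$. As $\tau\to0$, $z-\zeta\to0$ uniformly on bounded sets of $\zeta$. Given finitely many compact sets of $\zeta$ on which $D$ or $H$ has a strict sign, we can therefore choose $N$ and then $\tau$ so that $g_1-g_2$ or $g_2-g_3$ has the same sign there. We can also ensure that $\mu_3>\mu_2$ on these sets and that $\tau\le1/(2\ell)$. In each case below, the compact sets depend only on $D$, $H$ and $\ell$, and we make this choice.

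The three surprises are proportional to $(\zeta_1,\zeta_2,1/\pi_3)$, and $1/\pi_3<2$. By the first step, a trajectory that meets
\[
\mathcal C_1=\{\zeta_1\ge\ell\max(\zeta_2,1)\}\qquad\text{or}\qquad\mathcal C_2=\{\zeta_2\ge\ell\max(\zeta_1,1)\}
\]
converges to $e_1$ or $e_2$, respectively. It therefore leaves every bounded set of $\zeta$, and it cannot meet both regions.

Put $\sigma=\zeta_1/\zeta_2$, $\Gamma_1=\zeta_1^2/\zeta_2$ and $\Gamma_2=\zeta_2^2/\zeta_1$. The sum $\theta_1+\theta_2+\theta_3$ is constant along \eqref{eq:flow}, so $\Gamma_s$ is a constant multiple of $e^{3\theta_s}$.
\begin{enumerate}
\item[(F1)] \emph{If $g_1<g_2$ during $[t_0,t_1]$ and $\sigma(t_0)\le\ell$, then $\Gamma_1(t_1)<8\Gamma_1(t_0)$.} The derivative of $e^{-\theta_1}-e^{-\theta_2}$ is $(g_2-g_1)/\sum_ke^{\theta_k}>0$. At $t_0$ we have $\mu_1/\mu_2=\tau\sigma\le1/2$. Hence $e^{-\theta_1(t_1)}>\frac12e^{-\theta_1(t_0)}$.
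\item[(F2)] \emph{If $g_1<g_2$ and $g_2>g_3$, then $\Gamma_2$ increases.} Signal $2$ has the largest score, so $\dot\theta_2>0$.
\item[(F3)] \emph{If $g_1<g_2<g_3$ and $\mu_3>\mu_2$, then $\dot\zeta_2<0$.} Expanding \eqref{eq:flow} gives
\[
\dot\theta_2-\dot\theta_3=\mu_3(\mu_1+2\mu_2)(g_2-g_3)+\mu_1(\mu_3-\mu_2)(g_1-g_2).
\]
\end{enumerate}

\emph{Case 1: $D<0$ on $[0,T]^2$.} Start at $(\ell,1)\in\mathcal C_1$, where $\Gamma_1=\ell^2$. At the first time that $\max(\zeta_1,\zeta_2)=T$, fact (F1) gives $\zeta_1^2<8\ell^2T$, that is, $\zeta_1<T/\ell$. So $\zeta_2=T$ and the trajectory is in $\mathcal C_2$, a contradiction.

In the remaining cases $D(\xi)\ge0$ at some $\xi\in[0,T]^2$. By \eqref{eq:D},
\[
a(C_{12}-\xi_1)+b(C_{22}-\xi_2)\le0,
\]
and $(a,b)\ne(0,0)$ because $D\ne0$. With $a\ge0$ and \eqref{eq:C}, this gives $b<0$ and $2\ell a<|b|$. Hence, for all large $R>\ell$,
\[
D<0\quad\text{on}\quad\{0\le\sigma\le2\ell,\ \zeta_2\ge R\}.
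\]

\emph{Case 2: $Q\ne0$, or $Q=0$ and $\beta\ge0$.} In the second alternative, \eqref{eq:H} gives $\alpha\sigma+\beta>0$ for $0<\sigma<\sigma^*$. In both, we can enlarge $R$ so that $H>0$ on the compact set
\[
\mathcal K=\{1/\ell\le\sigma\le2\ell,\ R\le\zeta_2\le16\ell^6R\}.
\]
Start at $\sigma=\ell$, $\zeta_2=2\ell^2R$. This point lies in $\mathcal C_1$ and has $\Gamma_1=2\ell^4R$ and $\Gamma_2=2\ell R$. Until the trajectory leaves $\mathcal K$, facts (F1) and (F2) give $\Gamma_1<16\ell^4R$ and $\Gamma_2\ge2\ell R$. Therefore
\[
\sigma=(\Gamma_1/\Gamma_2)^{1/3}<2\ell,\qquad \zeta_2=\sigma\Gamma_2\ge2R,\qquad \zeta_2=\Gamma_1/\sigma^2<16\ell^6R .
\]
The trajectory must leave $\mathcal K$, and it can do so only through the side $\sigma=1/\ell$. That side lies in $\mathcal C_2$, a contradiction.

\emph{Case 3: $Q=0$ and $\beta<0$.} Choose $\sigma_0\in(0,1)$ and enlarge $R$ so that $H<0$ on $\{0\le\sigma\le\sigma_0,\ \zeta_2\ge R\}$. Put $R'=8\ell^2R/\sigma_0^2$. We use the signs of $D$ and $H$ only where $R\le\zeta_2\le R'$ and $\sigma\le\ell$.

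Start at $(1,\ell)\in\mathcal C_2$, so that $\zeta_2\to\infty$. Let $t_1$ be the first time that $\zeta_2=R'$, and let $t_0$ be the last earlier time that $\zeta_2=R$. The trajectory avoids $\mathcal C_1$, so $\sigma<\ell$ during $[t_0,t_1]$, and hence $g_1<g_2$ there. By (F1),
\[
\sigma(t_1)^2=\Gamma_1(t_1)/R'<8\ell^2R/R'=\sigma_0^2 .
\]
Then (F3) gives $\dot\zeta_2(t_1)<0$, which contradicts the definition of $t_1$.
\end{proof}

\begin{lemma}[Trajectories cannot cross a tie]
\label{lem:cross}
Let $\mu^*$ be an interior point with $z_a(\mu^*)=z_b(\mu^*)$. Suppose that, in a neighborhood of $\mu^*$, the flow converges to $e_a$ from every point with $z_a>z_b$ and to $e_b$ from every point with $z_a<z_b$. Then $F_a(\mu^*)=F_b(\mu^*)$.
\end{lemma}

\begin{proof}
The derivative of $\log(z_a/z_b)$ is $F_a-F_b$. If it were nonzero at $\mu^*$, the trajectory through $\mu^*$ would contain points of both kinds and would have two limits.
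\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Suppose that a truthful score succeeds in all worlds of all models with the stated properties. We use coordinates $\xi=(q,u,w_3,\dots,w_m)$ on
\[
\Omega=\Big\{2q+\sum_{k\ge3}w_k=1,\ \ q>0,\ \ w_3,\dots,w_m>0\Big\}.
\]
For small $\delta>0$, we identify $\xi$ with the world $(q+\delta u,\ q-\delta u,\ w_3,\dots,w_m)$.

\emph{The base prior.} Put $n=e_3-e_4$ and $\beta=1/(10m)$. Let $\Xi$ be the $m\times m$ matrix with columns
\begin{align*}
q&=\tfrac1{2m}\one+\tfrac14(e_1+e_2)+\beta n, & u&=n,\\
w_3&=\tfrac1{2m}\one+\tfrac12e_3-2\beta n+\beta(e_1-e_2), & w_4&=\tfrac1{2m}\one+\tfrac12e_4-\beta(e_1-e_2),
\end{align*}
and $w_k=\frac1{2m}\one+\frac12e_k$ for $k\ge5$. Its rows lie in $\Omega$. Among the coordinates $q,w_3,\dots,w_m$, the strictly largest is $q$ in rows $1$ and $2$, and $w_k$ in row $k\ge3$.

The column space contains $n$ and $\one$. It then contains $e_1+e_2$, by the column $q$, and $e_1-e_2$, by $w_3-w_4$, and hence every $e_k$. So $\Xi$ is nonsingular. The uniform prior on the rows has moment matrix $M_0=\Xi^\top\Xi/m$, and
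\[
\E q=\E w_k=1/m,\qquad \E u=0,\qquad \E[qu]=2\beta/m\ne0 .
\]
For fixed $\delta$, all Bayesian models with $\E[\xi\xi^\top]=M_0$ have the same nonsingular $M$, and their $\pi$ is uniform. The most surprising answer is then the most frequent one.

\emph{Rotating the worlds.} Let $U$ be an orthogonal matrix near the identity, and put $\rho=U\one$. Give probability $\rho_j^2/m$ to the point $\xi^j$ obtained by dividing row $j$ of $U\Xi$ by $\rho_j$. This is a prior on $\Omega$ with moment matrix $M_0$, and the $u$-coordinate of $\xi^j$ is $(Un)_j/\rho_j$. Fix a compact neighborhood of the identity on which the strict comparisons above persist and $\rho_j^2\ge1/2$ for all $j$.

Each unit vector $r$ near $e_1$ is the first row of an orthogonal matrix $U(r)$, which can be chosen continuous in $r$ and equal to the identity at $e_1$. Since $n_2=0$ and $n_3=1$, rotating rows $2$ and $3$ of $U(r)$ by a small fixed angle, in one direction or the other, gives $(Un)_2$ either sign. This holds for all $r$ close enough to $e_1$, and it does not change $\xi^1$. Since $\Xi$ is nonsingular, $\xi^1$ covers a neighborhood $O$ of the first row of $\Xi$ as $r$ varies. That row has $u=0$.

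Thus every $\xi\in O$ with $u\ne0$ is the first atom of such a prior whose second atom has $u$ of the opposite sign. For all small $\delta$, uniformly over $O$, this prior is a model with the properties in the theorem. The correct answer at $\xi$ is $1$ if $u>0$ and $2$ if $u<0$.

\emph{What success forces.} Let $D_\delta(\xi)=g_1-g_2$. Where $u=0$ we have $F_1-F_2=qD_\delta$. By Lemma~\ref{lem:cross}, $D_\delta$ vanishes on $O\cap\{u=0\}$, so it is divisible by $u$ as a polynomial on the hyperplane containing $\Omega$. It is nonzero by \eqref{eq:ic}, and its degree is at most $G-1$. After normalization by positive constants, a sequence of these polynomials with $\delta\to0$ converges to $D=uR$ for some polynomial $R\ne0$.

\emph{What truthfulness forces.} Every prior on $\Omega$ with moment matrix $M_0$ is a Bayesian model for small $\delta$, so \eqref{eq:ic} gives
\[
\E[(q+\delta u)D_\delta]>0>\E[(q-\delta u)D_\delta].
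\]
In the limit, $\E[quR]=0$ under every such prior. By Lemma~\ref{lem:moment}(c), $quR$ has degree at most two. Since $q$ and $u$ are nonconstant affine functions on $\Omega$, $R$ is a nonzero constant. This contradicts $\E[qu]\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
\emph{One step.} When the rewards are nonzero, their mean is $0$ and their standard deviation is $\sqrt{3/2}$. If the voters' answers are $a,a,b$ in some order, the update \eqref{eq:update} adds $h=\eta/\sqrt6$ to $\theta_a$ and subtracts $h$ from $\theta_b$.

Condition on the past and on the reference's report. Put $\varepsilon=\gamma/16$ and $\kappa=\pi_{x_4}\min_ky_4(k)$, so that $\kappa\ge e^{-\varepsilon}M_{\min}$. Because $y^a_d/y^d_a=\pi_d/\pi_a$,
\[
\E\big[q_i\,\mathbb I[x_i=a]\big]=\kappa\tilde z_a,\qquad\text{where }e^{-2\varepsilon}\le\tilde z_a/z_a(\mu)\le e^{2\varepsilon}.
\]
The voters are independent, so the transfer from $b$ to $a$ has probability $3\kappa^3\tilde z_a^2\tilde z_b$.

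\emph{The gaps drift upward.} For $b\ne c$ let $\Delta_b=\log(z_c/z_b)$, which is initially at least $\gamma$. Let $\tau$ be the first time that some $\Delta_b<\gamma/2$. Before $\tau$,
\[
\tilde z_b\le e^{-\gamma/4}\tilde z_c\le(1-\rho)\tilde z_c,\qquad \rho:=\gamma/5 .
\]
Write the increment of $\Delta_b$ as $hX$, where $|X|\le2$, and put $R=3\kappa^3\tilde z_c^2\sum_{k\ne c}\tilde z_k$. Summing over the transfers that involve $b$ or $c$,
\[
\E X=3\kappa^3\Big[2\tilde z_c\tilde z_b(\tilde z_c-\tilde z_b)+\sum_{k\ne b,c}\tilde z_k(\tilde z_c-\tilde z_b)(\tilde z_c+\tilde z_b-\tilde z_k)\Big]\ \ge\ \frac{\rho R}2 .
\]
Indeed, the last two factors of each summand are at least $\rho\tilde z_c$ and sum to at least $\tilde z_c$, so their product is at least $\rho\tilde z_c^2/2$. Similarly,
\[
\E X^2=3\kappa^3\Big[4\tilde z_c\tilde z_b(\tilde z_c+\tilde z_b)+\sum_{k\ne b,c}\tilde z_k\big(\tilde z_c^2+\tilde z_k\tilde z_c+\tilde z_k\tilde z_b+\tilde z_b^2\big)\Big]\ \le\ 8R .
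\]
The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ now gives
\begin{equation}
\label{eq:mgf}
\E\,e^{-sX}\le1-s\rho R/4\qquad\text{for }0<s\le\rho/32 .
\end{equation}

\emph{The lead is kept.} With $s=\rho/32$, the process $e^{-s\Delta_b/h}$ stopped at $\tau$ is a nonnegative supermartingale. The maximal inequality and a union bound give
\[
\Pr(\tau<\infty)\le(m-1)e^{-s\gamma/(2h)}\le(m-1)e^{-\gamma^2/(131\eta)} .
\]

\emph{The rate.} Let $V=\sum_{b\ne c}e^{-\Delta_b}$. Before $\tau$, the surprise $z_c$ is the largest, and so $z_c\ge1$ because $\sum_k\pi_kz_k=1$. Hence
\[
R\ge3e^{-9\varepsilon}M_{\min}^3V\ge M_{\min}^3V,
\]
whatever the reference reports. The bound on $\eta$ permits $s=h$ in \eqref{eq:mgf}. So $W_t=V_t\,\mathbb I[\tau>t]$ satisfies
\[
\E[W_{t+1}\mid\text{past}]\le W_t-\omega W_t^2,\qquad \omega:=\eta\gamma M_{\min}^3/49 .
\]
Jensen's inequality gives $\E W_{t+1}\le\E W_t-\omega(\E W_t)^2$, and hence $\E W_t\le1/(\omega t)$. Since $1-\mu_c\le z_cV\le V/M_{\min}$, this proves \eqref{eq:rate}. The nonnegative supermartingale $W_t$ converges almost surely, and its limit is zero by Fatou's lemma. So $\mu\to e_c$ almost surely on $\{\tau=\infty\}$.

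\emph{The flow.} With exact predictions, the bound on $\E X$ shows that along \eqref{eq:flow} each $\dot\Delta_b$ is at least a positive constant times $V$, as long as all gaps are at least $\gamma/2$. The gaps therefore never decrease, and $V\to0$. The score is self-correcting.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:syc}]
Suppose the echo test pays. Responses $2$ and $3$ have different signals and the same answer, so that answer is $v$. Response $1$ does not answer $v$, so $B_1=0$ and $S_1\ne v$. Response $2$ has the same signal and answers $v$, so $B_2=1$. The advantages are $(\sqrt2,-\sqrt2,0,0)$. By \eqref{eq:update}, $\theta$ is unchanged and $\phi$ decreases by $\eta\sqrt2/4$.

The test pays with probability at least $\lambda(1-\lambda)w_v\sum_{s\ne v}w_s^2$. The odds $o=e^\phi$ never increase, and $\lambda(1-\lambda)=o/(1+o)^2$. Hence $\E[o_{j+1}\mid\text{past}]\le o_j-\omega'o_j^2$ for some $\omega'>0$ that depends only on $w$, $\eta$ and the initial rate. As above, the rate $\lambda'$ after the warm-up satisfies $\E\lambda'\le1/(\omega'T_0)$, and the signal distribution is still $w$.

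In the second phase, a step in which every $B_i=0$ leaves $\phi$ unchanged, since the advantages sum to zero. Couple this phase and one final response with the process at $\lambda=0$. They agree until the first bit equal to $1$, which occurs among these $4t+1$ responses with probability at most $(4t+1)\E\lambda'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
\emph{Upper bounds.} Theorem~\ref{thm:vote} covers $G=4$. For $G=3$, pay $(1,1,-2)$ to answers $a,a,b$ with probability
\[
(y^a_b)^2y^b_a=\frac{M_{ab}^3}{\pi_a^2\pi_b}\quad(m=2),
\qquad
y^a_b\,y^a_k\,y^b_k=\frac{M_{12}M_{13}M_{23}}{\pi_a^2\pi_b}\quad(m=3),
\]
where $k$ is the third answer, and pay nothing otherwise. The transfer from $b$ to $a$ again has probability proportional to $z_a^2z_b$, so the flow argument of Theorem~\ref{thm:vote} applies. In larger groups, pay the extra responses zero. This only rescales the flow.

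\emph{Setup for the lower bounds.} Let a score with $\sum_iA_i=0$ be self-correcting. Then $F_a=\mu_ag_a$, which we write as a homogeneous polynomial of degree $G$, and $\sum_aF_a=0$. The coefficient of a monomial depends only on the truthful reports of the signals that occur in it.

Let $M^0$ be the moment matrix of the uniform prior on the worlds $\frac1{2m}\one+\frac12e_k$. Apply Lemma~\ref{lem:moment}(a) to the interior points with a unique most surprising answer. The points of $\Lambda$ keep this property under small changes of $\pi$. So every symmetric $M$ near $M^0$ whose entries sum to one comes from a diagnostic model. By Lemma~\ref{lem:moment}(b), every interior point with a unique most surprising answer is a world of a diagnostic model with that $M$. Lemma~\ref{lem:cross} then gives $F_a=F_b$ wherever $z_a=z_b$ exceeds the other surprises. Since the $F_a$ are homogeneous polynomials,
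\begin{equation}
\label{eq:tangent}
F_a=F_b\quad\text{on the whole hyperplane }\{z_a=z_b\}\subset\mathbb R^m .
\end{equation}

On the plane where only $z_a$ and $z_b$ are nonzero, $F_a=-F_b$. This polynomial is divisible by $z_a$, by $z_b$ and, in view of \eqref{eq:tangent}, by $z_a-z_b$.

\emph{Groups of one or two.} If $G\le2$, these restrictions vanish for reasons of degree. Every monomial involves at most two signals, so $F=0$ and the policy never moves, a contradiction.

\emph{Groups of three.} Let $G=3$ and $m\ge4$. The restriction of $F_a$ is $\kappa_{ab}z_az_b(z_a-z_b)$, with $\kappa_{ab}=\kappa_{ba}$. For distinct $a,b,k$, let $t_a$ and $t_b$ be the coefficients of $z_az_bz_k$ in $F_a$ and $F_b$. Evaluate \eqref{eq:tangent} at $z_a=z_b=1$ and $z_k=x$, with the other coordinates zero:
\[
(\kappa_{ak}-\kappa_{bk})\,x(1-x)+(t_a-t_b)\,x=0\qquad\text{for all }x .
\]
So all $\kappa_{ab}$ equal one number $\kappa(M)$. The coefficients of $z_az_bz_k$ in $F_a$, $F_b$ and $F_k$ are equal and sum to zero, so they vanish. Hence
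\[
F_a=\kappa(M)\sum_bz_az_b(z_a-z_b),\qquad \kappa(M)\ne0 .
\]

For an unnormalized symmetric matrix $N$ near $M^0$, let $r_a$ be its row sums and $|N|$ its total. Put $f(N)=|N|^3\kappa(N/|N|)$. At $M=N/|N|$, the coefficient of $\mu_a^2\mu_b$ in $F_a$ is $f(N)/(r_a^2r_b)$. It depends only on $y^a$ and $y^b$, so $f(N)$ depends only on rows $a$ and $b$ of $N$, for every pair $a\ne b$.

Since $m\ge4$, each symmetric pair of entries $N_{jk}=N_{kj}$ avoids some two rows. So $f$ does not depend on any entry, and it is constant near $M^0$. It is also homogeneous of degree three, and therefore zero. This contradicts $\kappa(M^0)\ne0$.
\end{proof}

\end{document}
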